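# Horizon and Source Memory Required by the Nonanticipative Rate Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the past of a source is needed to approach its information Nonanticipative Rate Distortion Function (NRDF). We consider stationary binary hidden Markov sources with $m$ states and Hamming distortion $D$. For the classical RDF, a horizon of $k$ symbols loses at most $(\log m)/k$ bits per symbol. For the NRDF, we show that the worst loss over unifilar sources has order $\min\{1,(\log m)/\sqrt k\}$, for fixed $0<D\le 1/8$, large $m$, and $k\le m^{1/6}$. In the same range, this is also the worst loss of reproduction distributions that see all past reproductions but keep only $k$ further bits, over sources whose state equivocation is at most $(\log m)/k$ per symbol. Thus a horizon, or a memory, of order $(\log m)^2$ can be necessary. For every $m$-state source, a horizon polylogarithmic in $m$ suffices at any fixed accuracy and fixed $D>0$.

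## I. Introduction

The information NRDF is the classical RDF [3] with the reproduction forbidden to depend on future source symbols [2]. Stavrou, Kourtellaris and Charalambous [1] apply it to the binary symmetric Markov source and to a partially observed Gauss–Markov source. They rely on two general statements, made under stationarity assumptions. The first is that the finite horizon NRDF converges [1, Cor. 1]. The second is that the optimal reproduction depends on the past reproductions and on the *current* source symbol only [1, Th. 2, Rem. 1].

For Markov sources the second property is well established [4, Lem. 1], and it parallels Witsenhausen's theorem on real-time codes [5]. For partially observed sources, the corresponding structure theorem for codes uses the whole nonlinear filter [6]. Limitations of the stationarity assumptions are studied in [7]. These results do not measure what is lost when the past of a hidden Markov source is discarded.

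In related problems the loss is known to be small. Wyner and Ziv [8] showed that the classical RDF of a stationary source with entropy rate $\bar H$ satisfies
$$R_k(D)-R(D)\le \tfrac1kH(X^k)-\bar H,$$
which is at most $(\log m)/k$ when there are $m$ hidden states. Sharan, Kakade, Liang and Valiant [9] showed that the last $k$ symbols predict the next one with average $\ell_1$ error $O(\sqrt{(\log m)/k})$. In both cases, $k$ of order $\log m$ gives any fixed accuracy. For zero-delay codes and a fully observed irreducible aperiodic chain, Wood, Linder and Yüksel [10] proved convergence at rate $O(1/k)$.

We obtain the following results for stationary binary sources with Hamming distortion. In (R1) and (R2), $D\in(0,1/8]$ is fixed, $m$ is large, and $1\le k\le m^{1/6}$.

**(R1)** There is a unifilar $m$-state source whose NRDF at horizon $k$ exceeds its limit by $\Omega(\min\{1,(\log m)/\sqrt k\})$ (Theorem 3). In particular, the Wyner–Ziv bound fails for the NRDF.

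**(R2)** There is a partially observed $m$-state source on which the same loss is suffered by every reproduction distribution with $k$ bits of source memory (Theorem 4). The distribution may be time-varying and may consult all past reproductions. Hence the structure in [1, Rem. 1] does not extend to general partially observed sources, even approximately.

**(R3)** Both bounds are sharp up to a factor depending on $D$, among sources whose state equivocation is at most $(\log m)/k$ (Theorem 1 and Corollary 1). This class contains all unifilar sources and the source in (R2).

**(R4)** For every $m$-state source and fixed $D,\varepsilon>0$, a horizon of $(\log m)^{O(1/\varepsilon)}$ gives accuracy $\varepsilon$ when $m$ is large (Theorem 2).

The sources in (R1) and (R2) depend on $(m,k,D)$, and their hidden chains are irreducible but periodic. Constants are not optimized. We do not treat Gaussian sources.

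Some ingredients come from elsewhere. The keep-or-redraw step in Theorem 1 resembles lazy resampling in online learning [11]. A long random table with a short hidden key is the device of Maurer's bounded storage model [12], and the Parseval estimate for inner products is standard in randomness extraction [13]. Raz [14] proved a quadratic memory bound for the different problem of learning parities.

## II. NRDF of Hidden Markov Sources

This section defines the sources and the two restricted versions of the NRDF.

**Notation.** Logarithms are binary. We write $h$ for binary entropy, $\mathbb D(\cdot\|\cdot)$ for relative entropy, $d$ for Hamming distance, and $X^n=(X_1,\dots,X_n)$. Conditional distributions given null events are chosen arbitrarily.

**Source Distribution.** An *$m$-state source*, $m\ge2$, has at most $m$ states and a kernel $p(x,z'|z)$ with $x\in\{0,1\}$. The pair $(X_t,Z_t)$ is drawn from $p(\cdot|Z_{t-1})$, the law of $Z_0$ is stationary, and only $X$ is observed. The *state equivocation* is
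$$\kappa\triangleq H(Z_1|Z_0,X_1).$$
The source is *unifilar* if $\kappa=0$.

**Reproduction Distribution.** A binary reproduction is *nonanticipative* if $P(y^n|x^n)=\prod_tq_t(y_t|y^{t-1},x^t)$. It has *$k$ bits of source memory* if it can be generated as
$$(Y_t,S_t)\sim q_t(\cdot\,|Y^{t-1},S_{t-1},X_t),\qquad S_t\in\{0,1\}^k,$$
with $S_0$ fixed. This covers every distribution that uses only $Y^{t-1}$, $X_t$ and the preceding $k$ source symbols. The distributions in [1, Rem. 1] have $k=0$.

**Definition 1.** *(NRDF with restricted horizon or memory)* Let $R_n^{na}(D)$ be the minimum of $\frac1nI(X^n;Y^n)$ over nonanticipative reproductions with $\mathbb E\,d(X^n,Y^n)\le nD$, and let $R^{na}(D)=\lim_nR^{na}_n(D)$. Let $R^{[k]}(D)$ be the lower limit, as $n\to\infty$, of the same minimum over reproductions with $k$ bits of source memory.

We use three elementary properties.

**(P1)** If $Y,Y'$ are conditionally independent given $X$, then $I(X;Y,Y')\le I(X;Y)+I(X;Y')$. Applying reproductions independently to consecutive blocks therefore shows that $nR_n^{na}(D)$ is subadditive, so the limit exists. It also gives
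$$R^{na}(D)\le R^{[k]}(D)\le R_k^{na}(D)\le1.\tag{1}$$

**(P2)** $R_k^{na}(D)\le R_k^{na}(D+\eta)+\eta/D$ for $D,\eta>0$. To see this, mix with the reproduction $Y=X$, with weight $\eta/(D+\eta)$, and use convexity of mutual information.

**(P3)** (Shannon lower bound [3].) For random binary strings $U,V$ of equal length and $\lambda>0$,
$$H(U|V)\le\lambda\,\mathbb E\,d(U,V)+\max_y\log\sum_{u}2^{-\lambda d(u,y)},$$
where $u$ ranges over the support of $U$.

## III. Finite Horizon Approximation of the NRDF

We give two upper bounds on $R_k^{na}(D)-R^{na}(D)$. By (1), they also bound $R^{[k]}(D)-R^{na}(D)$.

**Theorem 1.** *(Bound via state equivocation)* For every $m$-state source, $k\ge1$ and $D>0$,
$$R_k^{na}(D)-R^{na}(D)\le\Big(6+\frac1D\Big)\sqrt{\frac{(\log m+k\kappa)\lceil\log mk\rceil}{k}}.$$

*Proof.* Put $\Lambda=\log m+k\kappa$, $\ell=\lceil\log mk\rceil$ and $\eta=\sqrt{\Lambda\ell/k}$. By (1) we may assume $\ell\le k$.

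*Step 1: a reproduction that sees the state.* Fix a multiple $n$ of $k$ and a reproduction attaining $R_n^{na}(D)$. For a string $u$ of length $t-1<n$, put
$$q(y|u,x,z)=P(Y_t=y|Y^{t-1}=u,X_t=x,Z_t=z),\qquad Q(y|u)=P(Y_t=y|Y^{t-1}=u).$$
Let $\tau$ be independent and uniform on $\{0,k,\dots,n-k\}$. The *ideal chain* starts with $(\bar Z_0,\bar U_0)$ distributed as $(Z_\tau,Y^\tau)$. At time $t\le k$ it draws $(\bar X_t,\bar Z_t)$ from $p(\cdot|\bar Z_{t-1})$, draws $\bar Y_t$ from $q(\cdot|\bar U_{t-1},\bar X_t,\bar Z_t)$, and appends $\bar Y_t$ to $\bar U_{t-1}$ to form $\bar U_t$.

In the original system, $(X_t,Z_t)$ is independent of $Y^{t-1}$ given $Z_{t-1}$. By induction, $(\bar X_t,\bar Z_t,\bar U_t)$ has the law of $(X_{\tau+t},Z_{\tau+t},Y^{\tau+t})$. Moreover,
$$\sum_{t\le n}I(X_t,Z_t;Y_t|Y^{t-1})\le I(X^n,Z^n;Y^n)=I(X^n;Y^n).$$
Averaging over $\tau$ gives
$$\sum_{t\le k}\mathbb E\,\mathbb D\big(q(\cdot|\bar U_{t-1},\bar X_t,\bar Z_t)\,\|\,Q(\cdot|\bar U_{t-1})\big)\le kR_n^{na}(D),\qquad \mathbb E\,d(\bar X^k,\bar Y^k)\le kD.\tag{2}$$

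*Step 2: simulation from $X^k$ alone.* Split $\{1,\dots,k\}$ into $B=\lceil k/\ell\rceil\le2k/\ell$ consecutive blocks of length at most $\ell$. We maintain a guessed state $\tilde Z_t$ and a fictitious history $\tilde U_t$. At each block boundary they will satisfy:

- (i) $(X^t,\tilde Z_t)$ has the law of $(X^t,Z_t)$;
- (ii) $(\tilde Z_t,\tilde U_t)$ has the law of $(\bar Z_t,\bar U_t)$.

Draw the initial pair according to (ii), independently of the source. Inside a block, read $X_t$, draw $\tilde Z_t$ from $p(\cdot|\tilde Z_{t-1},X_t)$, output $\tilde Y_t\sim q(\cdot|\tilde U_{t-1},X_t,\tilde Z_t)$, and append it to the history.

Let $\mathsf P$ be the law of all variables generated up to the end of block $j$. Let $\mathsf P'$ be the law obtained if, within this block only, $X_t$ is drawn from $p(\cdot|\tilde Z_{t-1})$ instead of $P(\cdot|X^{t-1})$. Under $\mathsf P'$, (i) and (ii) hold throughout the block. Consequently $\mathsf P'\ll\mathsf P$, and
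$$\frac{d\mathsf P'}{d\mathsf P}=\prod_{t\in\text{block}}\frac{p(X_t|\tilde Z_{t-1})}{P(X_t|X^{t-1})},\qquad
\mathbb D(\mathsf P'\|\mathsf P)=\sum_{t\in\text{block}}\big[H(X_t|X^{t-1})-H(X_1|Z_0)\big].$$
Over all blocks, these divergences sum to at most $H(Z_0,Z^k,X^k)-kH(X_1|Z_0)\le\Lambda$. Let $\delta_j$ be the total variation distance between $\mathsf P$ and $\mathsf P'$. The Pinsker and Cauchy–Schwarz inequalities give
$$\ell\sum_j\delta_j\le\ell\sqrt{B\Lambda/2}\le k\eta.\tag{3}$$

At the end of the block, *keep* the pair $(\tilde Z_t,\tilde U_t)$ with probability $\min\{1,d\mathsf P'/d\mathsf P\}$. The kept part of the law is $\min(\mathsf P,\mathsf P')$. The residual measure $\mathsf R=\mathsf P'-\min(\mathsf P,\mathsf P')$ has mass $\delta_j$. If the pair is not kept, *redraw* it: first draw the state from its $\mathsf R$-conditional law given $X^t$, and then draw the history from its $\mathsf R$-conditional law given that state alone.

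The measures $\mathsf P$ and $\mathsf P'$ have the same $X^t$ marginal. Hence $\mathsf P-\min(\mathsf P,\mathsf P')$ and $\mathsf R$ do too. After the redraw, that part of the law agrees with $\mathsf R$ in its $(X^t,\tilde Z_t)$ marginal and in its $(\tilde Z_t,\tilde U_t)$ marginal. Adding the kept part restores (i) and (ii).

Past outputs are never changed, so $\tilde Y^k$ is nonanticipative. By (2) and (3), its expected distortion is at most $k(D+\eta)$.

*Step 3: the rate.* Form a transcript consisting of $\tilde U_0$ and, for each block, its outputs, the keep-or-redraw flag, and the redrawn history if there is one. At each time the transcript determines the current history. We bound its mutual information with $X^k$ by the chain rule.

The initial history contributes zero. The flag of block $j$ contributes at most $h(\delta_j)$. A redrawn history depends on the source and the earlier transcript only through the redrawn state, so it contributes at most $\delta_j\log m$.

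For the outputs of block $j$, let $\mathbf q$ and $\mathbf Q$ be the products of $q$ and $Q$ over the block. Then $\mathbf q$ is the law of these outputs given the source, the guessed states in the block, and the earlier transcript, while $\mathbf Q$ depends only on the earlier transcript. The contribution is therefore at most the expectation of
$$\mathbb D\big(\mathbf q\,\|\,(1-\delta_j)\mathbf Q+\delta_j\,\mathrm{Unif}\big)\le\min\Big\{\mathbb D(\mathbf q\|\mathbf Q)+\log\frac1{1-\delta_j},\ \ell+\log\frac1{\delta_j}\Big\}.$$
Use the first bound when the pair is kept at the end of this block, and the second otherwise. The kept part is dominated by $\mathsf P'$, so the expectation is at most
$$\mathbb E_{\mathsf P'}\mathbb D(\mathbf q\|\mathbf Q)+\delta_j\ell+h(\delta_j).$$
By (ii) and (2), the first terms sum to at most $kR_n^{na}(D)$.

Since $h(\delta)\le\delta\log k+\log(1+1/k)$, we obtain
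$$I(X^k;\tilde Y^k)\le kR_n^{na}(D)+3\ell\sum_j\delta_j+3\le k\big(R_n^{na}(D)+6\eta\big).$$
Apply (P2) and let $n\to\infty$. ∎

Theorem 1 is informative only when $\kappa$ is small. The next bound is weaker but needs no such condition.

**Theorem 2.** *(Bound via excess entropy)* Let $X$ be a stationary binary source and $E\ge1$ an integer with $H(X^n)-n\bar H\le E$ for all $n$. For every $D>0$, integer $r\ge1$, and $k\ge(Er^2)^{2r+1}$,
$$R_k^{na}(D)-R^{na}(D)\le\frac{9+1/D}{r}.$$
For an $m$-state source one may take $E=\lceil\log m\rceil$.

*Proof.* Extend $X$ to two-sided time. The last claim follows from $H(X^n)-n\bar H=I(X^n;X_{-\infty}^0)\le H(Z_0)$.

Apply a reproduction attaining $R_n^{na}(D)$ independently to consecutive blocks of length $n$, with an independent uniform offset. The pair $(X,Y)$ is stationary and nonanticipative, with distortion at most $D$ and information rate at most $R_n^{na}(D)$. As $H(X^\ell|Y^\ell)$ is subadditive, it is at least $\ell(\bar H-R_n^{na}(D))$. Thus
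$$I(X^\ell;Y^\ell)\le\ell R_n^{na}(D)+E.\tag{4}$$

Put $a=Er^2$, and define
$$f(\ell)=\tfrac1\ell H(Y^\ell|X^\ell)\in[0,1],\qquad g(\ell)=\tfrac1\ell H(Y^\ell|X_{1-a\ell}^{\ell}).$$
Split $Y^{a^2\ell}$ into $a^2$ blocks and bound the entropy of the first $a$ trivially. This gives $f(a^2\ell)\le g(\ell)+1/a$. Telescoping over $\ell=a,a^3,\dots,a^{2r-1}$, we find one such $\ell$ with $f(\ell)-g(\ell)\le1/r+1/a$. With $w=a\ell$, (4) yields
$$I(X_{1-w}^\ell;Y^\ell)\le\ell\big(R_n^{na}(D)+3/r\big).\tag{5}$$

Generate $\tilde Y^\ell$ from $X_{1-w}^\ell$ by the nonanticipative distribution $\prod_{t\le\ell}P(y_t|y^{t-1},x_{1-w}^t)$. The divergence of the old joint law from the new one is
$$\sum_{t\le\ell}I(X_t;Y^{t-1}|X_{1-w}^{t-1})\le\ell\big[H(X_{w+1}|X^w)-\bar H\big]\le\frac{\ell E}{w}=\frac1{r^2}.$$
The first inequality uses $H(X_t|X_{-\infty}^{t-1},Y^{t-1})=\bar H$. The second holds because the numbers $H(X_i|X^{i-1})-\bar H$ are nonincreasing with sum at most $E$.

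By Pinsker's inequality, $Y^\ell$ and $\tilde Y^\ell$ can be coupled, with the same source string, so that they differ with probability at most $1/r$. Replacing $Y^\ell$ by $\tilde Y^\ell$ raises the distortion per symbol by at most $1/r$. By Fano's inequality, applied with and without conditioning on the source, it raises (5) by at most $2\ell/r+2\le4\ell/r$.

At horizon $k$, copy the first $w$ symbols. Use the new distribution independently on each following full block of length $\ell$, and copy the remainder. The copied symbols cost at most $2w\le2k/r$ bits. By (P1), $R_k^{na}(D+1/r)\le R_n^{na}(D)+9/r$. Apply (P2) and let $n\to\infty$. ∎

## IV. Lower Bounds via Examples

We construct two sources: **(i)** a unifilar source that needs a long horizon, and **(ii)** a partially observed source that needs a large memory. Throughout this section we assume the following.

**(E1)** $0<D\le1/8$, $m\ge m_0(D)$, and $1\le k\le m^{1/6}$.

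Set
$$v=\Big\lfloor\frac{\log m}{6}\Big\rfloor,\quad r=\Big\lceil\frac{10^4k}{v^2}\Big\rceil,\quad N=vr,\quad F=v^2r,\quad\beta=\frac1{50\sqrt r}.$$
The threshold $m_0(D)$ is chosen so that $v\ge25000$ and $6v^248^v\le D\,64^v$. Then $r\le2^v$ and $F\ge10^4k$. We also put
$$h_\beta=h\Big(\frac{1+\beta}2\Big),\qquad\alpha=\log(1+2^{-1/2})>\frac34,\qquad\epsilon_v=\log(1+2^{-v/2}).$$

**Frames and Rounds.** Each source is a concatenation of independent, identically distributed frames of length $L$, with a uniform random phase. A frame consists of a *header*, a *gap* of zeros, and $N$ *rounds*. The length $L$ is fixed below.

The header determines a uniform sign vector $\sigma\in\{\pm1\}^v$. Round $j$ uses the sign $\sigma_i$ with $i\equiv j\pmod v$, so each sign is used $r$ times. Given the header, the rounds are independent. Each consists of the $10v$ symbols
$$W,\quad\underbrace{b\cdots b}_{v},\quad bW,\quad bW .$$
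Here $W$ is uniform on $\{100,010,001\}^v$, and independently $b\in\{0,1\}$ equals $1$ with probability $(1+\beta\sigma_i)/2$. The string $bW$ is $W$ if $b=1$ and all zeros otherwise.

The two sources differ in their headers.

**(H1)** The header is $\sigma$, written in $v$ bits.

**(H2)** The header is a *table* followed by a *key*. The table $A$ lists independent uniform rows $a_{il}\in\mathbb F_2^v$, for $i\le v$ and $l\le r$, in lexicographic order. It has $F$ bits. The key $K=(\xi,l)$ is independent of $A$, uniform on $(\mathbb F_2^v\setminus\{0\})\times\{1,\dots,r\}$, and written in $2v$ bits. The signs are $\sigma_i=(-1)^{\langle a_{il},\xi\rangle}$.

By *cost* we mean mutual information plus half the expected distortion. A reproduction must decide whether to describe $W$ before learning whether $W$ will be repeated. The two choices have equal cost when $\beta=0$. Knowing the sign is therefore worth order $\beta v$ per round, although a round reveals at most $\beta^2$ bits about it. Lemmas 1 and 2 make this precise.

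**Three Shannon Bounds.** For $y\in\{0,1\}^3$ of weight $0,1,2,3$, the sum of $2^{-d(u,y)}$ over $u\in\{100,010,001\}$ is $\frac32,\frac32,\frac98,\frac34$, respectively. Hence (P3) gives the first of the following bounds, and the other two are immediate from (P3). For any random string $V$ of the appropriate length,
$$I(W;V)+\mathbb E\,d(W,V)\ge v,\tag{6}$$
$$H(b|V)\le\tfrac12\mathbb E\,d(b\cdots b,V)+\epsilon_v,\tag{7}$$
$$I(A;V)+\tfrac12\mathbb E\,d(A,V)\ge(1-\alpha)F.\tag{8}$$
The binary symmetric channel with crossover probability $1/(1+\sqrt2)$ attains (8).

**A Reproduction That Knows the Signs.** Pass the table, if any, through this channel. Output zeros on the rest of the header and on the gap. In a round with sign $-1$, reproduce the first $W$ by $V=0$. In a round with sign $+1$, form $V$ by independently keeping each triple with probability $2/3$, and replacing it by each of the other two with probability $1/6$. In both cases, then output $b\cdots b,\ bV,\ bV$.

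This is nonanticipative. The law of the first output bit of a triple depends only on the first source bit, and two source bits determine the triple.

A triple described in this way carries mutual information $1/3$ and has expected distortion $2/3$. The expected distortion of a round is therefore
$$\tfrac12\,v(2-\beta)+\tfrac12\cdot\tfrac{2v}3(2+\beta)=v\big(\tfrac53-\tfrac\beta6\big).$$
Applying the chain rule to $\sigma$, then the bits $b$, then the strings $W$, the outputs of all rounds carry at most $v+Nh_\beta+Nv/6$ bits about the frame.

Define $C_0=N(v+h_\beta)$ for (H1), and $C_0=N(v+h_\beta)+(1-\alpha)F$ for (H2). By (P1), the mutual information $I_0$ and expected distortion $\Delta$ of one frame satisfy
$$I_0+\Delta/2\le C_0-\beta F/12+2v.\tag{9}$$
The number $\Delta$ does not depend on the gap, and $1.66F\le\Delta\le2.1F$. Choose the gap so that $L=\lfloor\Delta/D\rfloor+1$. Then $13F<L\le3F/D$, and the gap has length at least $F$.

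**Number of States.** Let the state record the position in the frame, the key (drawn at the first step of the frame), the signs or the partial inner products that define them, and the parts of $W$ and $b$ emitted in the current round. There are at most
$$L\cdot4^v\cdot2^v\cdot3^v\cdot2\le6v^248^v/D\le m$$
states. The chain returns to one state after each frame, so it is irreducible on its reachable states.

Except for the drawing of the key, each transition is determined by the emitted symbol. Thus the source with (H1) is unifilar. With (H2) we have $\kappa\le2v/L$, and so $k\kappa\le\log m$.

**Lemma 1.** *(Achievability)* For both sources,
$$L\big(R^{na}(D)+D/2\big)\le C_0-\beta F/12+2v+1.$$

*Proof.* The reproduction above needs the phase. Consider the cyclic vector of the probabilities of a $1$ at the $L$ positions of a frame. It has exactly one maximal run of at least $F$ zeros, so its cyclic shifts are distinct. By the law of large numbers, the phase can be estimated from $X^{n_0}$ with error probability $p_0\to0$ as $n_0\to\infty$.

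Output zeros until the first estimated frame boundary after $n_0$. Then use the reproduction above, defined arbitrarily on inputs of the wrong form. Conditioning on $X^{n_0}$ and the phase costs at most $n_0+\log L$ bits. Hence the limiting rate is at most $I_0/L+p_0$. The limiting distortion is at most $\Delta/L+p_0$, which is below $D$ for large $n_0$. Thus $R^{na}(D)\le I_0/L$. Combine this with (9) and $LD\le\Delta+1$. ∎

**Splitting the Cost.** Consider now any nonanticipative reproduction. Since $Y^n$ is independent of the phase given $X^n$, conditioning on the phase cannot increase $I(X^n;Y^n)$. We fix the phase from here on.

For a time interval $G$, let $\Pi_G$ denote all earlier source and reproduction symbols, and put
$$c(G)=I(X_G;Y_G|\Pi_G)+\tfrac12\mathbb E\,d(X_G,Y_G)\ge0.$$
By the chain rule, the total cost is at least $\sum_Gc(G)$ for any partition into intervals. There are at least $n/L-2$ complete frames, so it suffices to bound this sum over one complete frame.

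**Lemma 2.** *(Cost of the rounds)* Fix a complete frame. Let $M$ be conditionally independent of its rounds given $\sigma$. Suppose the outputs in these rounds are generated nonanticipatively from $M$, the symbols of the rounds, and independent randomness. Then
$$\sum_{\text{rounds }G}c(G)\ge N(v+h_\beta-\epsilon_v)-\beta F\sqrt{I(\sigma;M)/v+r\beta^2}.$$

*Proof.* Consider a round $G$ with sign $\sigma_i$. Let $d_1,d_0,d_2,d_3$ be the distortions on its four parts, in order. We have $H(b|\Pi_G)=h_\beta$, and $W$ is independent of $(\Pi_G,b)$. Therefore
$$I(X_G;Y_G|\Pi_G)\ge h_\beta-H(b|Y_G)+I(W;Y_G|b).$$
By (7), $H(b|Y_G)\le\frac12\mathbb E d_0+\epsilon_v$. Apply (6) to the first copy of $W$ when $b=0$, and to each later copy when $b=1$:
$$I(W;Y_G|b=0)\ge v-\mathbb E[d_1|b=0],\qquad I(W;Y_G|b=1)\ge v-\tfrac12\mathbb E[d_2+d_3|b=1].$$
Since $b$ is marginally uniform, adding half the distortion gives
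$$c(G)\ge v+h_\beta-\epsilon_v+\tfrac12\mathbb E[(2b-1)d_1]=v+h_\beta-\epsilon_v+\tfrac\beta2\mathbb E[\sigma_id_1].\tag{10}$$
The equality uses nonanticipation, which makes $d_1$ independent of $b$ given $\sigma$.

Let $\mathbf b$ collect the $N$ bits $b$ of the frame, and put $\theta_i=\mathbb E[\sigma_i|M,\mathbf b]$. Given $(M,\mathbf b)$, the variable $d_1\in[0,3v]$ is independent of $\sigma$. Hence
$$\mathbb E[\sigma_id_1]=\mathbb E\big[\theta_i\big(d_1-\tfrac{3v}2\big)\big]\ge-\tfrac{3v}2\,\mathbb E|\theta_i|.$$
Recall the inequalities
$$\frac{\theta^2}{2\ln2}\le1-h\Big(\frac{1+\theta}2\Big)\le\theta^2,\qquad|\theta|\le1.\tag{11}$$
The signs are independent and uniform, and $I(\sigma;\mathbf b|M)\le N(1-h_\beta)$. Therefore
$$\frac1{2\ln2}\sum_i\mathbb E\theta_i^2\le I(\sigma;M,\mathbf b)\le I(\sigma;M)+N\beta^2.$$
Sum (10) over the rounds, apply Cauchy–Schwarz, and use $\frac34\sqrt{2\ln2}<1$. ∎

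**From Cost to Rate Loss.** For each example we will show that, for the reproductions under consideration, every complete frame satisfies
$$\sum_Gc(G)\ge C_0-N\epsilon_v-\beta F/30.\tag{12}$$
Let $R'$ be the lower limit of their rates at distortion at most $D$. Then (12) and Lemma 1 give
$$L\big(R'-R^{na}(D)\big)\ge\beta F/20-N\epsilon_v-2v-1\ge\beta F/25.$$
Here we used $r\le2^v$ to get $N\epsilon_v\le2v\sqrt r$, and $\beta F/100=v^2\sqrt r/5000\ge5v\sqrt r$. Since $L\le3F/D$ and $\sqrt r\le1+700\sqrt k/\log m$, it follows that
$$R'-R^{na}(D)\ge\frac{\beta D}{75}\ge10^{-7}D\,\min\Big\{1,\frac{\log m}{\sqrt k}\Big\}.\tag{13}$$

### A. Unifilar Source: Rate Loss of a Finite Horizon

**Theorem 3.** *(Horizon)* Under (E1), the source with header (H1) is an ergodic unifilar $m$-state source, and
$$R_k^{na}(D)-R^{na}(D)\ge10^{-7}D\,\min\{1,(\log m)/\sqrt k\}.$$

*Proof.* Apply a reproduction attaining $R_k^{na}(D)$ independently to consecutive blocks of length $k$. By (P1), its rate is at most $R_k^{na}(D)$. The gap is longer than $k$, so no block meets both the header and the rounds of the same frame. Lemma 2 therefore applies with $M$ constant. As $\sqrt{r\beta^2}=1/50$, we obtain (12), and hence (13). ∎

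### B. Partially Observed Source: Rate Loss of Finite Source Memory

A reproduction with little source memory can record information in its own output and read it back later. With (H1), it need only record the $v$ signs. With (H2), it does not know which part of the table matters until the table has passed. The next proof shows that recording enough of the table costs more than it saves.

**Theorem 4.** *(Source memory)* Under (E1), the source with header (H2) is an ergodic $m$-state source with $k\kappa\le\log m$, and
$$R^{[k]}(D)-R^{na}(D)\ge10^{-7}D\,\min\{1,(\log m)/\sqrt k\}.$$

*Proof.* Take any reproduction with $k$ bits of source memory, and fix a complete frame. Let $M_0$ and $M$ be the values of $(Y^t,S_t)$ at the end of the table and at the end of the gap. Lemma 2 applies to $M$.

Write the cost of the table interval as $(1-\alpha+e)F$. The table is independent of everything before it, so $e\ge0$ by (8). As $H(S_t)\le k$, we also have
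$$I(A;M_0)+\tfrac12\mathbb E\,d(A,Y_{\rm table})\le(1-\alpha+e)F+k.\tag{14}$$

*Step 1: rows are hard to guess unless $e$ is large.* Let $\mu_{il}$ be the conditional law of $a_{il}$ given $M_0$ and all earlier rows. Let $y_{il}$ be the reproduction of this row, which is part of $M_0$. For each $y$, the function $\nu_y(a)=2^{-d(a,y)/2-\alpha v}$ is a probability distribution on $\mathbb F_2^v$. By the chain rule, the left side of (14) equals
$$(1-\alpha)F+\sum_{i,l}\mathbb E\,\mathbb D(\mu_{il}\|\nu_{y_{il}}).$$
Since $\nu_y\le2^{-\alpha v}$, data processing on the most likely point of $\mu$ gives $\mathbb D(\mu\|\nu_y)\ge\alpha v\|\mu\|_\infty-1$. Hence
$$\frac1N\sum_{i,l}\mathbb E\|\mu_{il}\|_\infty\le\frac1\alpha\Big(e+\frac kF+\frac1v\Big)\le\frac43\big(e+2\cdot10^{-4}\big).\tag{15}$$

*Step 2: such rows hide the signs.* For any law $\mu$ on $\mathbb F_2^v$ and uniform nonzero $\xi$, Parseval's identity gives
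$$\mathbb E_\xi\Big(\sum_a\mu(a)(-1)^{\langle a,\xi\rangle}\Big)^2=\frac{2^v\sum_a\mu(a)^2-1}{2^v-1}\le\|\mu\|_\infty.$$
The key is independent of $(A,M_0)$. So by (11),
$$H\big(\langle a_{il},\xi\rangle\,\big|\,M_0,\xi,\text{ rows before }a_{il}\big)\ge1-\mathbb E\|\mu_{il}\|_\infty.$$
When $K=(\xi,l)$, the rows before $a_{il}$ determine $\sigma_1,\dots,\sigma_{i-1}$. Also, $M$ is generated from $(M_0,K)$ and independent randomness. The chain rule now yields
$$\frac1vI(\sigma;M)\le\frac1vI(\sigma;M_0,K)\le\frac1N\sum_{i,l}\mathbb E\|\mu_{il}\|_\infty.\tag{16}$$

*Step 3: the total cost.* By (15), (16) and $r\beta^2=4\cdot10^{-4}$,
$$\sqrt{I(\sigma;M)/v+r\beta^2}\le\sqrt{4e/3}+0.026.$$
Add the cost of the table to the bound of Lemma 2. The frame costs at least
$$C_0-N\epsilon_v+F\big(e-\beta\sqrt{4e/3}-0.026\beta\big).$$
For every $e\ge0$ we have $e-\beta\sqrt{4e/3}\ge-\beta^2/3\ge-\beta/150$. Since $1/150+0.026<1/30$, this proves (12), and hence (13). ∎

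**Worst Case Rate Loss.** The two examples match Theorem 1.

**Corollary 1.** Under (E1), each of the following suprema over $m$-state sources is $\Theta(\min\{1,(\log m)/\sqrt k\})$, with constants depending only on $D$:
$$\sup_{\kappa=0}\big[R_k^{na}(D)-R^{na}(D)\big],\qquad\sup_{k\kappa\le\log m}\big[R_k^{na}(D)-R^{na}(D)\big],\qquad\sup_{k\kappa\le\log m}\big[R^{[k]}(D)-R^{na}(D)\big].$$

*Proof.* The lower bounds are Theorems 3 and 4. The upper bounds follow from (1) and Theorem 1, because $(\log m+k\kappa)\lceil\log mk\rceil\le4(\log m)^2$ in this range. ∎

**Remark 1.** Fix $D\in(0,1/8]$ and a sufficiently small $\varepsilon>0$, and let $m$ be large. The horizon that gives accuracy $\varepsilon$ for all unifilar $m$-state sources is $\Theta((\log m)^2/\varepsilon^2)$, whereas $\lceil(\log m)/\varepsilon\rceil$ suffices for the classical RDF. Over all $m$-state sources, with no condition on $\kappa$, Theorems 2 and 4 place both the required horizon and the required source memory between $\Omega((\log m)^2/\varepsilon^2)$ and $(\log m)^{O(1/\varepsilon)}$. The exact exponent of $\log m$ for this larger class is not determined here.
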